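# Minimax Regression under Label Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression algorithm is $\lambda$-stable if moving every training label by at most $\tau$ moves every prediction by at most $\lambda\tau$. Analyses of fitted value iteration and two-stage regression rely on this property, but its statistical cost has been understood only for special algorithms. We study that cost for arbitrary algorithms. First, every bounded class of pseudo-dimension $p$ can be learned, under any design distribution, with excess risk $\tilde O(p/n)$ and $\lambda=O(\sqrt p\log(en/p))$. Gaussian smoothing, the standard general method, guarantees only $\lambda=O(\sqrt n)$. With polynomially many samples, $\lambda=\Omega(\sqrt p)$ is necessary in the worst case. Second, we determine the minimax risk over Hölder classes, up to constants, for every $\lambda\ge1$. In particular, no non-expansive or order-preserving algorithm, linear or not, can exploit more than two derivatives.

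## 1 Introduction

In many learning pipelines, the labels given to a regression algorithm come from an earlier learner. In value iteration they contain the previous value estimate, and in transfer learning and causal inference they contain a first-stage fit. Every label is then slightly wrong, and the errors need not be independent or centered. A common remedy is to require the algorithm to be Lipschitz in its labels in the maximum norm. We write $\lambda$ for the Lipschitz constant.

This requirement is in tension with accuracy. A local average has $\lambda=1$, but its bias stops improving after two derivatives. A higher-order kernel has smaller bias and $\lambda>1$. Empirical risk minimization is accurate for very general classes, but it is discontinuous in the labels even when the class has two elements. Two questions follow.

1. For a general hypothesis class, how small can $\lambda$ be at the optimal statistical rate?
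2. For smooth functions, can a nonlinear algorithm with $\lambda=1$ pass the two-derivative barrier? If not, what is the best rate for each $\lambda$?

To our knowledge, both were open. For the first, the best general guarantee we know comes from averaging a bounded learner over extra Gaussian label noise, which gives $\lambda=O(\sqrt n)$. This is vacuous even for label errors of the parametric size $n^{-1/2}$. For the second, the classical saturation results apply only to linear smoothers.

In this paper, we answer the first question up to logarithmic factors and the second up to constants. For pseudo-dimension $p$, the answer is $\sqrt p$, with no linear or convex structure required. The proof runs a reversible random walk on data sets that have similar labels but call for different predictions. For $s$-smooth functions in dimension $d$, with $s>2$, the minimax risk is $n^{-4/(4+d)}$ at $\lambda=1$. It improves as a power of $\lambda-1$ until it reaches the unconstrained rate.

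Section 2 gives the setting and reviews earlier work. Section 3 describes our two algorithms, and Section 4 states the upper and lower bounds. Section 5 treats adversarially perturbed labels. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n\ge2$ i.i.d. pairs with $X_i\sim P$ and $Y_i=f^*(X_i)+\xi_i$. The distribution $P$ is unknown, and $f^*$ belongs to a known class $\mathcal F$ of measurable functions into $[-1,1]$. The noise satisfies $\mathbf E[e^{u\xi_i}\mid X_i]\le e^{u^2/2}$ for all real $u$. For measurability, we assume that $\mathcal F$ has a countable subclass that is dense under pointwise convergence.

A learner maps training inputs, labels $y\in\mathbb R^n$ and a test point $x$ to a prediction $\hat f_y(x)$. It is **$\lambda$-stable** if, for all training inputs and all $x,y,y'$,
$$|\hat f_y(x)-\hat f_{y'}(x)|\le\lambda\|y-y'\|_\infty .$$
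It is **monotone** if $y\le y'$ coordinatewise implies $\hat f_y\le\hat f_{y'}$. Its excess risk is
$$\mathcal E(\hat f)=\mathbf E\big(\hat f_Y(X)-f^*(X)\big)^2,$$
where $X\sim P$ is independent of the sample. By Jensen's inequality, our lower bounds for stable or monotone learners also cover randomized learners whose mean prediction has that property.

We write $\mathrm{clip}$ for projection onto $[-1,1]$. Constants $c,C>0$ are absolute unless stated otherwise.

### 2.2 General Classes

Put $m=n+1$. We call $V\in[\log m,m]$ a **complexity bound** for $\mathcal F$ if, for all $x_1,\dots,x_m$, the set
$$\{(f(x_1),\dots,f(x_m)):f\in\mathcal F\}$$
is covered by at most $e^V$ closed Euclidean balls of radius $\sqrt V$. Thus $V/n$ is the usual entropy rate. We write $L=\log(em/V)\ge1$.

Haussler (1995) proved that a $[0,1]$-valued class of pseudo-dimension $p$ has, under any probability measure, an $L_1$ cover of radius $\delta\in(0,1]$ and size at most $e(p+1)(2e/\delta)^p$. Rescale to $[-1,1]$ and take $\delta=p/(4m)$. For $1\le p\le n$, this shows that
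$$V=\min\{m,\ Cp\log(em/p)\}\tag{1}$$
is a complexity bound.

### 2.3 Hölder Classes

For $s>0$, let $\ell=\lceil s\rceil-1$. The class $\Sigma(s)$ consists of functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant one. For this class, $P$ has an unknown density between $1/\Gamma$ and $\Gamma$, where $\Gamma\ge1$. Constants may depend on $s,d,\Gamma$.

### 2.4 Related Work

Gordon (1995) showed that fitted value iteration converges when the regression step is a non-expansion in the maximum norm. Du et al. (2017) bound the error of two-stage regression under a weighted form of label stability, by comparing with the learner run on ideal labels. We use that comparison in Section 5. Kennedy (2023) verifies a related condition for linear smoothers. Nonlinear non-expansive learners also exist, isotonic regression being one (Yang and Barber, 2019).

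Saturation of positive linear operators at order two goes back to Korovkin (1960). Harten, Hyman and Lax (1976) proved an analogous order barrier for nonlinear monotone difference schemes. Neither gives a statistical lower bound for general learners.

For a $p$-dimensional linear space, the factor $\sqrt p$ appears in the projection theorem of Kadec and Snobar (1971). It also governs least squares on a chosen optimal design (Lattimore, Szepesvári and Weisz, 2020). We obtain it, up to a logarithm, for nonlinear classes and unknown random designs. Our lower bound uses nearly orthogonal features, as do Du et al. (2020).

A different literature perturbs a few examples arbitrarily. It includes uniform stability (Bousquet and Elisseeff, 2002), minimax rates under such stability constraints (Chakraborty, Luo and Barber, 2026), and targeted poisoning (Hanneke et al., 2022). Here all labels move at once.

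Our general algorithm draws on one-inclusion prediction (Haussler, Littlestone and Warmuth, 1994; Bartlett and Long, 1998), pairwise disagreement tests (Devroye and Lugosi, 2001), and the extension formula of McShane (1934). Its analysis uses the forward–backward martingale decomposition of Lyons and Zheng (1988), as applied to reversible chains by Naor et al. (2006).

## 3 Stable Learners

**Example: Linear smoothers.** The rule $\sum_iw_i(x)y_i$ is $\lambda$-stable exactly when $\sum_i|w_i(x)|\le\lambda$ always holds. It is monotone exactly when the weights are nonnegative.

**Example: Lipschitz extension.** Suppose we want prediction $a_k$ on label vector $y^k$. The rule
$$y\mapsto\inf_k\{a_k+\lambda\|y-y^k\|_\infty\}$$
is $\lambda$-stable. It meets every request unless two requests conflict, meaning that $|a_k-a_l|>\lambda\|y^k-y^l\|_\infty$.

Our first algorithm resolves such conflicts by relaxing only a few requests for each data set.

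### 3.1 An Algorithm for General Classes

Consider an ordered list of $m$ inputs. There is a set $F\subset[-1,1]^m$ of size at most $e^V$, with coordinates in $m^{-1}\mathbb Z$, that covers the restriction of $\mathcal F$ at radius $2\sqrt V$. To obtain one, clip and round the centers in Section 2.2. We take the first such $F$ in a fixed ordering of the finitely many candidates.

Define the scales
$$\mathcal B=\{2^{-j}:j=0,1,2,\dots,\ \ 4^{-j}\ge V/m\},\qquad b_0=\min\mathcal B.$$
Then $|\mathcal B|\le L$ and $b_0^2\le4V/m$. For $f,g\in F$ and $b\in\mathcal B$, let
$$A_b(f,g)=\{j:|f_j-g_j|\ge b/3\}.$$
Let $W$ be the set of all vectors $\operatorname{sign}(f-g)\mathbf 1_{A_b(f,g)}$.

A **state** is a pair $\omega=(f,y)\in F\times\mathbb R^m$ satisfying
$$|\langle w,y-f\rangle|\le5\sqrt V\,\|w\|_2\ \text{ for all }w\in W,
\qquad\sum_j(|y_j|-1-L)_+\le3V.\tag{2}$$
Informally, $y$ is a plausible noisy version of $f$. Every pair $(f,f)$ is a state.

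Fix a parameter $r\in[1,V]$ and set
$$\Lambda=100\min\{r,\sqrt{rL}\},\qquad
k_b=\frac{14400V}{b^2}+\frac{360VL}{b},\qquad K_b=32e^{V/r}k_b.$$
Write $\|z\|_{-i}=\max_{j\ne i}|z_j|$. States $(f,y)$ and $(g,y')$ have an **$(i,b)$-conflict** if
$$|f_i-g_i|\ge b\quad\text{and}\quad\|y-y'\|_{-i}\le b/\Lambda .$$

> **Algorithm 1: Stable Regression for General Classes**
>
> 1. Order the training inputs together with the test input, and form $F$.
> 2. For every scale $b$ and state $\omega$, choose $S_b(\omega)\subset[m]$ of size at most $2K_b$. Require $i\in S_b(\omega)\cup S_b(\omega')$ whenever $\omega,\omega'$ have an $(i,b)$-conflict. These choices are fixed once for each $F$.
> 3. Put $\delta_i(\omega)=\max\big(\{b_0\}\cup\{b:i\in S_b(\omega)\}\big)$ and
> $$T_i(y)=\mathrm{clip}\inf_{\text{states }\omega'=(g,y')}\big\{g_i+2\delta_i(\omega')+2\Lambda\|y-y'\|_{-i}\big\}.$$
> 4. Evaluate $T_i$ at the position $i$ of the test input, which does not require its label. Output the average over all $m!$ orderings in Step 1.

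The main work is to show that Step 2 is possible. This is Lemma 2 in the appendix.

### 3.2 An Algorithm for Smooth Functions

Our second algorithm fits a pilot and then smooths its residuals. This device appears as twicing (Tukey, 1977) and as offset transfer (Wang and Schneider, 2014; Du et al., 2017). We fit the pilot on a wider window than the residuals, so that it adds little to $\lambda$.

Given $\lambda\ge1$, set $\kappa=1$ if $s\le2$, and otherwise
$$\kappa=\min\big\{1,\max\{\lambda-1,\ n^{-2/(4+d)}\}\big\}.\tag{3}$$
Let $R=(n\kappa^{2+d/2})^{-1/(2s+d)}\le1$ and $h=c_1R\sqrt\kappa$. The constants $c_1\le1/2$ and $N_0$ are fixed in the proof.

> **Algorithm 2: Stable Regression for Hölder Classes**
>
> 1. Form the box centered at $x$ with half-widths $h_j=\min\{h,x_j,1-x_j\}$, and split it into its $2^d$ orthants.
> 2. Write $x$ as a convex combination of the $2^d$ sample means of the inputs in these orthants, using the coefficients of least Euclidean norm. Divide each coefficient equally among the points of its orthant to obtain weights $w_i$.
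> 3. If $s\le2$ or $\lambda-1<n^{-2/(4+d)}$, set $\hat g=0$. Otherwise take a cube $Q\subset[0,1]^d$ of side $R$ containing the box, and split it into $N_0^d$ equal cells. Let $\hat g$ minimize $\sum_c(\bar y_c-\bar g_c)^2$ over polynomials $g$ of degree at most $\ell$, where bars denote sample means in cell $c$.
> 4. Output $\hat g(x)+\sum_iw_i\big(y_i-\hat g(X_i)\big)$. If a required orthant or cell has no sample point, output $0$.

Step 2 is possible when every orthant is occupied. For any vector $v$, one orthant lies in $\{z:\langle v,z-x\rangle\le0\}$, so no hyperplane strictly separates $x$ from the means.

## 4 Excess Risk Analyses

Our first result needs only a complexity bound.

**Theorem 1.** *Let $V$ be a complexity bound for $\mathcal F$, and let $r\in[1,V]$. Algorithm 1 is $200\min\{r,\sqrt{rL}\}$-stable. For every $P$ and every $f^*\in\mathcal F$,*
$$\mathcal E(\hat f)\le C\,e^{V/r}\,\frac{VL}{n}.$$
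*In particular, $r=V$ gives $\lambda\le200\sqrt{VL}$ and excess risk at most $CVL/n$.*

Every class can therefore be learned within a logarithm of its entropy rate, with $\lambda$ about the square root of its complexity. Smaller values of $r$ trade accuracy for further stability.

### 4.1 Classes of Finite Pseudo-Dimension

**Corollary 1.** *Suppose $\mathcal F$ has pseudo-dimension at most $p$, where $1\le p\le n$.*

*(a) There is a $C\sqrt p\log(en/p)$-stable learner with excess risk at most $C(p/n)\log^2(en/p)$.*

*(b) For every $\gamma\in(0,1)$, there is a $Cp/\gamma$-stable learner with excess risk at most $C(p/n)^{1-\gamma}\log^2(en/p)$.*

At excess risk $\varepsilon\le1/2$, part (a) gives $\lambda=O(\sqrt p\log(1/\varepsilon))$, whereas Gaussian smoothing gives $\tilde O(\sqrt{p/\varepsilon})$. In part (b), $\lambda$ does not grow with $n$ at all. The next result shows that $\sqrt p$ is necessary.

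**Theorem 2.** *Let $p\ge4$, and let $\mathcal F_p=\{x\mapsto\mathrm{clip}\langle\theta,x\rangle:\theta\in\mathbb R^p\}$ on the unit sphere, a class of pseudo-dimension at most $p$. Fix any noise law independent of the inputs, possibly zero noise. If a $\lambda$-stable learner has excess risk at most $1/32$ for all $P$ and all $f^*\in\mathcal F_p$, then*
$$\lambda\ge c\sqrt p\,\max\left\{\frac1{\sqrt{\log 2n}},\ \frac{\log p}{\log 2n}\right\}.$$

Thus $\lambda=o(\sqrt p)$ requires superpolynomially many samples, and constant $\lambda$ requires $e^{\Omega(p)}$ samples.

### 4.2 Hölder Classes

For smooth functions, $\lambda$ can be close to one, and we obtain the entire trade-off.

**Theorem 3.** *For all $s>0$, $d\ge1$, $n\ge2$ and $\lambda\ge1$, with $\kappa$ as in Section 3.2,*
$$\inf_{\lambda\text{-stable }\hat f}\ \sup_{f^*\in\Sigma(s),\,P,\,\xi}\mathcal E(\hat f)
\ \asymp\ n^{-\frac{2s}{2s+d}}\ \kappa^{-\frac{d(s-2)}{2s+d}}.$$
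*The constants do not depend on $n$ or $\lambda$, and Algorithm 2 attains the rate. The minimax risk over monotone learners has the same order as that for $\lambda=1$.*

For $s\le2$, stability costs only a constant factor. For $s>2$, there are three regimes.

| Stability | Minimax excess risk |
|---|---|
| $0\le\lambda-1\le n^{-2/(4+d)}$, or monotone | $n^{-4/(4+d)}$ |
| $n^{-2/(4+d)}\le\lambda-1\le1$ | $n^{-2s/(2s+d)}(\lambda-1)^{-d(s-2)/(2s+d)}$ |
| $\lambda\ge2$ | $n^{-2s/(2s+d)}$ |

**Remark.** For $s>2$, the unconstrained rate of Stone (1982) is attainable exactly when $\lambda$ stays bounded away from one as $n$ grows. No regression step satisfying Gordon's non-expansion condition attains it.

## 5 Learning from Perturbed Labels

Suppose an adversary sees $f^*$, the sample and the test point, and then changes each label by at most $\tau$. This covers any first-stage procedure with label error at most $\tau$, even one that reuses the data. Let $\mathcal E_\tau$ be the worst excess risk over such adversaries.

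**Theorem 4.** *The learner in Corollary 1(a) satisfies, simultaneously for all $\tau\ge0$,*
$$\mathcal E_\tau(\hat f)\le C\left(\frac pn+p\tau^2\right)\log^2\frac{en}{p}.$$
*Conversely, every learner for $\mathcal F_p$, stable or not and even knowing $\tau$, satisfies*
$$\sup_{P,f^*}\mathcal E_\tau(\hat f)\ge c\min\left\{1,\frac{p\tau^2}{\log2n}\right\}.$$

Up to logarithms, the worst-case cost of targeted label perturbations is therefore $\min\{1,p\tau^2\}$, and knowing $\tau$ does not help.

## 6 Conclusion and Future Works

We showed that the stability constant compatible with near-optimal learning is, up to logarithms and in the worst case, the square root of the pseudo-dimension. For Hölder classes, we determined the minimax risk at every $\lambda\ge1$.

Several questions remain. Algorithm 1 is information-theoretic, and we do not claim that it is efficient. Its analysis assumes a well-specified class. We also have not determined the exact logarithmic factors, or the exact sample complexity of general classes below the $\sqrt p$ threshold.

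## A Proofs

### A.1 Proof of Theorem 1

We first show that states with similar labels have similar hypotheses.

**Lemma 1.** *Let $(f,y)$ and $(g,y')$ be states, and let $b\in\mathcal B$. If $|y_j-y'_j|\le b/6$ outside a set $J$ of size at most $6V$, then $|A_b(f,g)|\le k_b$.*

*Proof.* Put $a=|A_b(f,g)|$, and let $w\in W$ be the corresponding sign vector. By (2),
$$\sum_{j\in J}|y_j|\le6V(1+L)+3V\le15VL,$$
and the same holds for $y'$. Write $f-g=(f-y)+(y-y')+(y'-g)$ and use (2) again:
$$ab/3\le\langle w,f-g\rangle\le10\sqrt{Va}+ab/6+30VL.$$
Hence $ab/12\le10\sqrt{Va}$ or $ab/12\le30VL$. In either case $a\le k_b$. ∎

**Lemma 2.** *The sets in Step 2 of Algorithm 1 exist.*

*Proof.* Fix $b$, and write $k=k_b$, $K=K_b$ and $\tau=b/\Lambda$. Each state has finitely many choices of $S_b(\omega)$, and each constraint involves two states. By compactness of a product of finite sets, it suffices to treat an arbitrary finite set of states. Regard each $(i,b)$-conflict as an edge of color $i$. There are no loops.

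*Step 1: Duality.* Consider the linear program that minimizes $z$ over $c_i(\omega)\ge0$ subject to
$$c_i(\omega)+c_i(\omega')\ge1\ \text{ on each edge of color }i,
\qquad\sum_ic_i(\omega)\le z\ \text{ for all }\omega.$$
If its value is at most $K$, the sets $S_b(\omega)=\{i:c_i(\omega)\ge1/2\}$ work. Suppose the value exceeds $K$.

By duality, there are a probability vector $\pi$ on states and nonnegative edge weights $a_i(\omega,\omega')=a_i(\omega',\omega)$, of total weight greater than $K$, such that
$$\sum_{\omega'}a_i(\omega,\omega')\le\pi(\omega)\quad\text{for all }i,\omega.$$
Let $D(\omega)$ be the weighted degree of $\omega$, summed over colors. Repeatedly delete a state whose current degree is at most $K\pi(\omega)$. This deletes total edge weight at most $K$. A nonempty graph therefore remains, in which $D(\omega)>K\pi(\omega)$ everywhere.

Run the weighted random walk on this graph for $t=\lceil4r\rceil\le5r$ steps, starting from the distribution proportional to $D$. Denote its states and colors by
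$$\omega_0,i_1,\omega_1,\dots,i_t,\omega_t,\qquad\omega_l=(f^l,y^l).$$
Since the weights are symmetric, the law of this sequence is invariant under reversal. For every color $i$,
$$\Pr(i_l=i\mid\omega_0,i_1,\dots,\omega_{l-1})\le1/K,\qquad
\Pr(i_l=i\mid\omega_l,i_{l+1},\dots,\omega_t)\le1/K.\tag{4}$$

*Step 2: The labels move slowly.* Put $A(u,v)=A_b(f^u,f^v)$. We claim that
$$\Pr(|A(u,v)|>k)\le1/100\quad\text{for each }0\le u\le v\le t.\tag{5}$$
Fix a coordinate $j$ and let $\Delta_l=(y_j^l-y_j^{l-1})\mathbf 1\{i_l\ne j\}$, so that $|\Delta_l|\le\tau$. Call $j$ *displaced* if $|\sum_{l=u+1}^v\Delta_l|>b/6$. If $\Lambda=100r$, then $t\tau\le b/6$ and no coordinate is displaced.

Otherwise $\Lambda=100\sqrt{rL}$. Define $\beta(\omega)=\mathbf E[\Delta_l\mid\omega_{l-1}=\omega]$. Reversing an edge changes the sign of $\Delta_l$, so $\mathbf E[\Delta_l\mid\omega_l]=-\beta(\omega_l)$. With sums over $u<l\le v$,
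$$2\sum\Delta_l=\sum\big(\Delta_l-\beta(\omega_{l-1})\big)+\sum\big(\Delta_l+\beta(\omega_l)\big)+\beta(\omega_u)-\beta(\omega_v).$$
The first sum on the right is a martingale in forward time, and the second is a martingale in backward time. Each increment has conditional range of length at most $2\tau$. Also $|\beta|\le\tau\le b/12$, so displacement forces one of the two sums to exceed $b/12$ in absolute value. By the Azuma–Hoeffding inequality,
$$\Pr(j\text{ is displaced})\le4\exp\left(-\frac{\Lambda^2}{288t}\right)\le4e^{-L-5}\le\frac V{100m}.$$

By Markov's inequality, with probability at least $99/100$ at most $V$ coordinates are displaced. At most $t\le5V$ coordinates occur as colors. On all other coordinates, $|y_j^u-y_j^v|\le b/6$. Lemma 1 now gives (5).

*Step 3: The endpoints reveal too many colors.* Step $l$ changes coordinate $i_l$ of the hypothesis by at least $b$. By the triangle inequality,
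$$i_l\in A(0,l-1)\cup A(l,t)\cup A(0,t).$$
By (4) and (5), each of the first two sets contains $i_l$ with probability at most $1/100+k/K<1/24$. The expected number of steps $l$ for which one of them contains $i_l$ is thus at most $t/12$. Markov's inequality yields
$$\Pr\big(\#\{l:i_l\in A(0,t)\}\ge t/2\big)\ge5/6.\tag{6}$$

On the other hand, (4) shows that a fixed set of size at most $k$ contains $i_l$ for at least $t/2$ steps with probability at most $2^t(k/K)^{t/2}$. There are at most $e^{2V}$ sets of the form $A_b(f,g)$. By (5) and $t\ge4r$, the probability in (6) is at most
$$\frac1{100}+e^{2V}2^t\big(32e^{V/r}\big)^{-t/2}\le\frac1{100}+8^{-t/2}\le\frac1{100}+\frac1{64}.$$
This contradicts (6). ∎

*Proof of Theorem 1.* Each $T_i$ is $2\Lambda$-Lipschitz and ignores $y_i$. Averaging preserves the Lipschitz constant, which proves stability. The learner is measurable because it depends on the inputs only through measurable choices among finitely many sets $F$.

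Any two states $\omega=(f,y)$ and $\omega'=(g,y')$ satisfy
$$|f_i-g_i|\le2\Lambda\|y-y'\|_{-i}+2\delta_i(\omega)+2\delta_i(\omega').\tag{7}$$
This is immediate if $|f_i-g_i|<b_0$. Otherwise choose $b\in\mathcal B$ with $b\le|f_i-g_i|\le2b$. Either $\Lambda\|y-y'\|_{-i}>b$, or there is an $(i,b)$-conflict and one of $\delta_i(\omega),\delta_i(\omega')$ is at least $b$. Both cases give (7).

For a state $\omega=(f,y)$, the infimum defining $T_i(y)$ is at least $f_i-2\delta_i(\omega)$ by (7). Taking $\omega'=\omega$ shows that it is at most $f_i+2\delta_i(\omega)$. Therefore
$$\sum_i(T_i(y)-f_i)^2\le4mb_0^2+8\sum_{b\in\mathcal B}K_bb^2\le Ce^{V/r}VL.\tag{8}$$

Now draw $m$ i.i.d. labeled examples and condition on their inputs. Choose $f\in F$ within distance $2\sqrt V$ of $(f^*(X_i))_{i\le m}$. We check that $(f,Y)$ is a state with probability at least $1-3/m$.

Since $|W|\le Le^{2V}\le e^{3V}$, the inequality $|\langle w,\xi\rangle|\le3\sqrt V\|w\|_2$ holds for all $w\in W$ except with probability $2e^{3V-9V/2}\le2/m$. This gives the first condition in (2). For the second,
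$$\mathbf E\,e^{(|\xi_j|-L)_+}\le1+2\sqrt e\,e^{-L}\le1+2V/m.$$
So $\sum_j(|\xi_j|-L)_+\le3V$ except with probability $e^{-V}\le1/m$, and $|Y_j|\le1+|\xi_j|$.

Use (8) when $(f,Y)$ is a state, and bound each squared error by $4$ otherwise. We obtain
$$\frac1m\sum_i\mathbf E\big(T_i(Y)-f^*(X_i)\big)^2\le Ce^{V/r}VL/m.$$
By Jensen's inequality and exchangeability, the left side bounds the excess risk of the average over orderings. ∎

*Proof of Corollary 1.* Take $V$ from (1), so that $VL\le Cp\log^2(en/p)$. Part (a) is the case $r=V$. For (b), take $r=\min\{V,Cp/\gamma\}$ with the constant from (1). Then $e^{V/r}\le\max\{e,(em/p)^\gamma\}$. ∎

### A.2 Proof of Theorem 2

We first find $2n$ unit vectors in $\mathbb R^p$ whose pairwise inner products are at most $\mu$ in absolute value, where
$$\mu=\min\left\{2\sqrt{\frac{\log2n}{p}},\ \frac{C\log2n}{\sqrt p\log p}\right\}.\tag{9}$$

For the first bound, draw independent uniform vectors from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, each pair violates the bound with probability at most $2/(2n)^2$. A union bound shows that a valid choice exists.

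For the second, we use the construction of DeVore (2007). Choose a prime $q\in[\sqrt p/2,\sqrt p]$, and put $k=\lfloor\log(2n)/\log q\rfloor$. There are at least $2n$ polynomials over $\mathbb F_q$ of degree at most $k$. Represent each by $q^{-1/2}$ times the indicator of its graph, a unit vector in $\mathbb R^{q^2}\subset\mathbb R^p$. Two distinct polynomials agree at no more than $k$ points, so their inner product lies in $[0,k/q]$. Since $q\log q\ge c\sqrt p\log p$, this gives the second bound.

Let $P$ choose one of the $2n$ vectors by a uniform index. For $\sigma\in(0,1]$, draw $\theta\sim N(0,\sigma^2I)$ and put $f_\theta=\mathrm{clip}\langle\theta,\cdot\rangle$. Given the test point $X$, define the reflection
$$\theta'=\theta-2\langle\theta,X\rangle X.$$
Conditionally on all inputs and noise, $\theta'$ has the same law as $\theta$. Let $Y,Y'$ be the labels generated by $\theta,\theta'$ with the same noise.

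Let $G$ be the event that the test index is absent from the sample and $\sigma\le|\langle\theta,X\rangle|\le2\sigma$. Then $\Pr(G)\ge0.27/2>1/8$. On $G$,
$$|f_\theta(X)-f_{\theta'}(X)|\ge2\sigma,\qquad\|Y-Y'\|_\infty\le4\sigma\mu.\tag{10}$$

Take $\sigma=1$ and suppose $\lambda\mu\le1/4$. On $G$, the predictions from $Y$ and $Y'$ differ by at most one, so their squared errors sum to at least $1/2$. The two squared errors have the same expectation. The Bayes risk is thus at least $\Pr(G)/4>1/32$, a contradiction. Hence $\lambda>1/(4\mu)$. ∎

### A.3 Proof of Theorem 3

Write $\psi$ for the claimed rate. The definitions give
$$\psi=\kappa^2R^{2s}=\frac1{n(R\sqrt\kappa)^d},\qquad R\sqrt\kappa\le n^{-1/(2s+d)}.\tag{11}$$

**Stability of Algorithm 2.** Whether a cell is empty does not depend on the labels, so we may assume that all required orthants and cells are occupied. The weights satisfy $w_i\ge0$, $\sum_iw_i=1$ and $\sum_iw_iX_i=x$. Without the pilot, the learner is therefore $1$-stable and monotone.

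Suppose the pilot is used, and let $\|g\|_Q=\sup_Q|g|$. By scaling and equivalence of norms, polynomials of degree at most $\ell$ have first derivatives bounded on $Q$ by $C\|g\|_Q/R$, and second derivatives bounded by $C\|g\|_Q/R^2$.

Choose $N_0$ so that every such polynomial oscillates by at most $\|g\|_Q/2$ on each cell. Then $\|g\|_Q\le2\max_c|\bar g_c|$. The pilot is consequently unique, linear in the labels, and exact on these polynomials. Since least squares is an orthogonal projection, $\|\hat g\|_Q\le2(\sum_c\bar y_c^2)^{1/2}$.

The weights reproduce affine functions, so Taylor's theorem gives
$$\Big|\hat g(x)-\sum_iw_i\hat g(X_i)\Big|\le C(h/R)^2\Big(\sum_c\bar y_c^2\Big)^{1/2}.\tag{12}$$
The learner is thus $(1+Cc_1^2\kappa)$-stable. Choose $c_1$ with $Cc_1^2\le1$. Whenever the pilot is used, $\kappa\le\lambda-1$, as required.

**Risk of Algorithm 2.** Condition on the inputs, and suppose all required orthants and cells are occupied. With the pilot, the estimator is linear and exact on polynomials of degree at most $\ell$. Subtracting the Taylor polynomial of $f^*$ at $x$ and using (12) bounds the bias by
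$$C(h^s+h^2R^{s-2})\le C\kappa R^s.$$
Without the pilot, the bias is at most $Ch^{\min\{s,2\}}$. This is again at most $C\kappa R^s$, because either $s\le2$ and $\kappa=1$, or $s>2$ and $R=1$.

By the construction of the weights and (12), the variance is at most a constant times the sum of the reciprocal sample counts of the orthants and cells used. Each has volume at least $c\,v(x)$, where $v(x)=\prod_jh_j$. For $N\sim\mathrm{Bin}(n,q)$,
$$\Pr(N=0)+\mathbf E\big[N^{-1}\mathbf 1\{N>0\}\big]\le\mathbf E\frac2{N+1}\le2\min\left\{1,\frac1{nq}\right\}.$$
Including the event that the algorithm outputs zero, the mean squared error at $x$ is at most
$$C\psi+C\min\{1,1/(nv(x))\}.$$

The points within $1/n$ of the boundary have volume at most $2d/n$. Over the remaining points, integrating one coordinate at a time gives
$$\int\frac{dx}{nv(x)}\le\frac{(1/h+2\log n)^d}{n}.$$
Both quantities are at most $C\psi$ by (11). This proves the upper bound.

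**Lower bound.** Let $P$ be uniform and the noise standard Gaussian. Split $[0,1]^d$ into cubes of side $R'=1/\lceil1/R\rceil\in[R/2,R]$, each with local coordinates $z\in[0,1]^d$. Fix a smooth function $0\le\chi\le1$, supported inside $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. On each cube, put
$$f=\alpha\chi(z)\Big(\theta_0+\sum_{j=1}^d\theta_jz_j+\theta_{d+1}\|z\|_2^2\Big),\qquad\alpha=aR'^s.$$
All coefficients, across all cubes, are independent and uniform on $[-20,20]$. For a small enough constant $a>0$, every such $f$ belongs to $\Sigma(s)$.

Let $\eta=\min\{1,2\kappa\}$. Fix a point $x$ whose local coordinate $z_x$ lies in $[1/4,3/4]^d$, and define
$$\rho(x)=\Pr\big(|\hat f_Y(x)-f(x)|\ge\alpha\eta/4\big),$$
where the probability includes the prior. We show that $\rho(x)\ge1/3$.

Put $\phi(z)=\|z-z_x\|_2^2/d\in[0,1]$. Modify $f$ only on the cube containing $x$ to obtain
$$f_1=f+\alpha\chi(1-\phi),\qquad
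f_2=f+\alpha\chi\big(1-\max\{\phi,\eta\}\big),\qquad
f_3=f+\alpha\chi(1-\eta).$$
Thus $f_1$ adds a peak at $x$, and $f_2$ flattens its top. The function $f_2$ need not belong to the class. Let $Y^1,Y^2,Y^3$ be the corresponding labels, generated with the same inputs and noise as $Y$.

Passing from $f$ to $f_1$ or $f_3$ shifts the coefficients by a vector of $\ell_1$ norm at most $4$. This changes the prior by at most $1/10$ in total variation. Moreover, given $f$, the Kullback–Leibler divergence between the samples from $f_1$ and $f_2$ is
$$\frac n2\|f_1-f_2\|_{L_2}^2\le Cn\alpha^2\eta^2(R'\sqrt\eta)^d\le Ca^2.$$
For small $a$, Pinsker's inequality bounds their total variation distance by $1/10$. Since $f_1(x)=f(x)+\alpha$,
$$\Pr\big(\hat f_{Y^2}(x)>f(x)+\alpha-\alpha\eta/4\big)\ge1-\rho(x)-1/5.\tag{13}$$

Suppose the learner is $\lambda$-stable. We have $\|Y^2-Y\|_\infty\le\alpha(1-\eta)$. Also $\lambda(1-\eta)\le1-\eta/2$, because either $\eta=1$ or $\eta\ge2(\lambda-1)$. Hence
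$$\hat f_{Y^2}(x)\le\hat f_Y(x)+\alpha-\alpha\eta/2,$$
and the probability in (13) is at most $\rho(x)$.

Suppose instead that the learner is monotone, and use the value of $\kappa$ for $\lambda=1$. Since $Y^2\le Y^3$ and $f_3(x)=f(x)+\alpha-\alpha\eta$, the event in (13) implies
$$\hat f_{Y^3}(x)>f_3(x)+3\alpha\eta/4.$$
Its probability is then at most $\rho(x)+1/10$.

In both cases $\rho(x)\ge1/3$. The points $x$ considered have total volume $2^{-d}$, so the Bayes risk is at least $2^{-d}(\alpha\eta/4)^2/3\ge c\psi$. ∎

### A.4 Proof of Theorem 4

For any perturbed labels $\widetilde Y$, stability gives
$$|\hat f_{\widetilde Y}(X)-f^*(X)|\le|\hat f_Y(X)-f^*(X)|+\lambda\tau.$$
Squaring and applying Corollary 1(a) proves the upper bound.

For the lower bound, let $\tau>0$ and use the construction of Section A.2 with $\sigma=\min\{1,\tau/(2\mu)\}$. On $G$, the adversary replaces $Y$ by $(Y+Y')/2$, which is allowed by (10). The reflection is an involution and preserves $G$, so the learner then receives identical labels under $\theta$ and $\theta'$. By (10), its two squared errors sum to at least $2\sigma^2$. The Bayes risk is therefore at least $\sigma^2/8$, and (9) gives the claim. ∎
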